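# A Cube-Root Barrier for Refining Weighted-Automaton Abstractions of POMDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partially observable Markov decision processes (POMDPs) are expensive to verify. Zhang, Wu and Lin proposed to verify a weighted quotient instead, splitting its blocks until it is precise enough. A split, however, can make the quotient's probability bound worse. We determine how much worse it must become when the splits are chosen optimally, for bounded-until specifications with propositional operands. Suppose that there are $m$ actions and that the initial partition has at most $\ell$ non-singleton blocks, each with at most $n$ states. In the worst case, the unavoidable loss relative to the initial abstraction is a factor
$$\Theta\big((n\min\{1,\,m\ell/\ln n\})^{1/3}\big)$$
per step of the horizon. The upper bound comes from a splitting order that does not depend on the specification. The lower bound holds for every refinement strategy, on a probability that the initial abstraction already estimates within a factor of two. If states also record the time modulo $\tau$, the worst-case factor is $n^{1/4}$ for $\tau=2$ and $n^{1/\tau}$ for $\tau\ge3$, up to logarithmic factors. Refinement can be made monotone once $\tau$ reaches the horizon. Finally, an example shows that interval abstractions of POMDPs can also be forced through an almost trivial bound.

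## I. Introduction

A POMDP describes a system whose transitions are random and whose controller sees only part of the state. A typical safety requirement bounds the probability of failure within $h$ steps under every observation-based adversary. Since such requirements are costly to check, one would like to check them on a smaller model.

Counterexample-guided abstraction refinement (CEGAR) [2] searches for such a model by repeatedly splitting a coarse partition of the states. Zhang, Wu and Lin [1] developed CEGAR for POMDPs. In their abstraction, the weight from a block $B$ to a block $C$ is the largest probability with which a state of $B$ enters $C$. The result is a partially observable weighted automaton that bounds the failure probability from above. Their procedure terminates because the finest partition is exact.

The bound need not improve along the way. Suppose that $s_1$ moves to $t_1$ and $s_2$ moves to $t_2$. The block $\{s_1,s_2\}$ sends weight one to $\{t_1,t_2\}$. After the target is split, it sends weight one to each half, and on a cycle this gain is multiplied at every turn. Soundness and termination are unaffected, but the next counterexample is drawn from a worse model.

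This raises two questions: 1) can a good splitting order avoid the deterioration, and if not, how large must it be; 2) what change to the abstraction removes it?

In this article we answer both. We call the per-step loss of the best order the *refinement barrier*. For fixed $m$ and $\ell$, its worst-case order is $(n/\ln n)^{1/3}$, whereas a careless order can lose a factor of order $\sqrt n$. Recording the time in the abstract state removes the barrier.

### A. Our contributions

The results, in order of appearance, are the following. All concern bounded-until specifications with propositional operands.

- We give a polynomial-time splitting order that loses at most a factor $24R$ per step, where $R=(n\min\{1,m\ell/\ln n\})^{1/3}$ (Theorem 1).
- For all large $n$ and all $m,\ell$, we construct a POMDP and a true specification such that every run that proves it loses $\Omega(R)$ per step. This holds even if each round may cut every block into $n^{1/4}$ parts (Theorem 2).
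- We determine the worst-case exponent of the barrier when a clock modulo $\tau$ is added. For $\tau=1,2,3,4,5,\dots$ it is $\frac13,\frac14,\frac13,\frac14,\frac15,\dots$. Thus period two lowers the exponent and period three does not (Theorem 3).
- We give a POMDP with $4k+3$ states whose initial interval abstraction yields the bound $1/k$. At a horizon polynomial in $k$, every splitting order that improves this to $2/(3k)$ passes through a bound of at least $1-2/k$ (Theorem 4).

### B. Related work

The CEGAR frameworks of [3], [4] keep entire transition distributions as nondeterministic choices. A coarser quotient then simulates a finer one, so refinement never worsens the bound. The weighted automata of [1], which extend those of [5], instead maximize each entry separately. Interval abstractions [6], [7] also treat entries separately.

It is known that refinement can do harm. Waugh et al. [8] observed this for extensive games. The closest work is that of Tagorti et al. [9], who study two standard MDP abstractions and exhibit cases in which every single split worsens the bounds. Gracia and Lahijanian [10] recently showed that interval abstractions of continuous systems can fail to converge under uniform refinement. We optimize over entire refinement sequences and obtain matching bounds on the loss. We know of no earlier bounds of this kind.

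Read backwards, a splitting order is a contraction sequence in the sense of twin-width [11]. Graphs with $e$ edges have twin-width $O(\sqrt e)$ [12], and Hendrey et al. [13] determined the exponent for sparse random graphs. Two of our tools have close counterparts in [13]: grouping vertices by the labels of their neighbours, and counting the possible quotients of a random graph. Twin-width, however, measures the largest degree that occurs. We measure growth along paths, where a large degree can be offset at the following step. This difference produces the cube root.

### C. Outline of the article

Section II fixes notation. Section III defines the barrier and determines it. Section IV adds a clock, and Section V gives the example for interval abstractions. Section VI concludes. The appendix proves a lemma on random permutations.

## II. Preliminaries

### A. Probabilistic system models

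**Definition 1.** A *system* $\mathcal M$ consists of a finite state set $S$, an initial state $\bar s$, a finite action set $A$, and transition probabilities $T(s,a,s')$. Each state has an observation and a set of atomic propositions. The initial state has an observation of its own and no incoming transitions.

A system is a POMDP with deterministic observations. Every POMDP can be put in this form by pairing states with observations [1].

A *class* is a maximal set of states with the same observation and the same atomic propositions. It is *nontrivial* if it has more than one state. An *$(n,m,\ell)$-system*, where $n\ge2$, has $m$ actions and at most $\ell$ nontrivial classes, each with at most $n$ states.

### B. Quotient construction

Let $\Pi_0$ be the partition into classes. All partitions below refine $\Pi_0$. For sets of states $B$ and $C$, put
$$T(s,a,C)=\sum_{s'\in C}T(s,a,s'),\qquad W(B,a,C)=\max_{s\in B}T(s,a,C).$$

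**Definition 2** ([1]). The *quotient* $\mathcal M/\Pi$ has the blocks of $\Pi$ as states, with their inherited labels, and has transition weights $W(B,a,C)$.

These are the smallest weights for which membership in a block is a safe simulation in the sense of [1].

A *split sequence* starts at $\Pi_0$ and divides one block into two at each step. It is *complete* if it ends at the partition into singletons.

### C. Paths and adversaries

The weight of a path is the product of its transition weights. An adversary chooses actions from the history of observations and actions.

We consider path formulas $\psi=\phi_1\,\mathcal U^{\le h}\phi_2$ with propositional $\phi_1,\phi_2$. A *witness* is a path from the initial state, of length at most $h$, that ends at its first $\phi_2$-state and satisfies $\phi_1$ before that. Let $\mathrm{val}_\psi(\Pi)$ be the maximum, over adversaries, of the total weight of the witnesses in $\mathcal M/\Pi$ that follow the adversary. The partition *proves* $P_{\le p}[\psi]$ if $\mathrm{val}_\psi(\Pi)\le p$.

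A *trace* is a sequence $w=X_0a_0X_1\cdots X_t$ of classes and actions with $X_0=\{\bar s\}$. Let $W_\Pi(w)$ be the total weight of the paths $B_0a_0B_1\cdots B_t$ with $B_i\subseteq X_i$. Whether a path is a witness, and whether it follows an adversary $\sigma$, depend only on its trace. Hence
$$\mathrm{val}_\psi(\Pi)=\max_\sigma\sum_{w\in F_\sigma}W_\Pi(w), \tag{1}$$
where the sets $F_\sigma$ consist of traces of length at most $h$ and do not depend on $\Pi$.

By induction on the length, the abstract weight of following a trace into a block is at least the concrete probability of doing so. In particular, $\mathrm{val}_\psi(\Pi)$ is an upper bound on the concrete value.

## III. Refinement and its barrier

### A. Overshoot of a partition

**Definition 3.** The *overshoot* $\omega(\Pi)$ is the least $r\ge1$ such that
$$\mathrm{val}_\psi(\Pi)\le r^h\,\mathrm{val}_\psi(\Pi_0)$$
for every $h$ and every $\psi$ with horizon $h$. The *refinement barrier* $\beta(\mathcal M)$ is the minimum, over complete split sequences, of the largest overshoot in the sequence.

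For subsets $B$ and $C$ of classes $X$ and $Y$, define the relative weight
$$q(B,a,C)=W(B,a,C)/W(X,a,Y),$$
with $0/0=0$. Define $Q_\Pi(w)$ like $W_\Pi(w)$, using $q$ in place of $W$. Then $W_\Pi(w)=Q_\Pi(w)W_{\Pi_0}(w)$. By (1), if $r\ge 1$ and $Q_\Pi(w)\le r^t$ for every trace of every length $t$, then $\omega(\Pi)\le r$.

For a single state $s$, the function $q(s,a,\cdot)$ is a measure of mass at most one on each class. Also $q(B,a,C)=\max_{s\in B}q(s,a,C)$. Therefore every collection $\mathcal C$ of disjoint subsets of one class satisfies
$$\sum_{C\in\mathcal C}q(B,a,C)\le\min\{|B|,|\mathcal C|\}. \tag{2}$$
When $\mathcal C$ consists of all blocks of a class, we call the left side a *row sum*.

**Lemma 1.** Every partition of an $(n,m,\ell)$-system has overshoot at most $\sqrt n$.

*Proof.* The matrix of relative weights for a step from a class $X$ to a class $Y$ has squared Frobenius norm at most $\sum_{s\in X}\sum_Cq(s,a,C)^2\le|X|$. The number $Q_\Pi(w)$ is a product of $t$ such matrices applied to an all-ones vector of norm at most $\sqrt n$. The first matrix has $|X|=1$, so $Q_\Pi(w)\le n^{t/2}$. ∎

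**Remark.** This order is attained. Let a class consist of the pairs $(i,j)\in\{1,\dots,k\}^2$, entered uniformly from $\bar s$. Let $(i,j)$ move to $(j,i)$ or fail, each with probability $1/2$. Partitioning by the first coordinate gives weight $1/2$ from each of these $k$ blocks to each of them. The overshoot is then at least $k/2=\sqrt n/2$.

### B. An optimal splitting order

By (2), when a class is cut into blocks of size $y$, a block of size $x$ has row sum at most $\min\{x,n/y\}$ into it. Refining evenly leads to $x=y=\sqrt n$. We instead stop at blocks of size about $n^{2/3}$ and then detach single states. A step into the singletons may gain a factor $n^{2/3}$, but the next step gains nothing. A preliminary sorting of the states saves a further logarithmic factor.

Put
$$R=\Big(n\min\Big\{1,\frac{m\ell}{\ln n}\Big\}\Big)^{1/3},\qquad k=\max\Big\{1,\Big\lfloor\frac{\ln n}{9m\ell}\Big\rfloor\Big\},\qquad r=(n/k)^{1/3}.$$
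Then $1\le r\le18^{1/3}R\le3R$.

Divide each nontrivial class into $k$ possibly empty *colours* of size at most $\lceil n/k\rceil$. The *type* of a state $s$ in a nontrivial class is the list of integers
$$f_s(a,D)=\max\{1,\lceil k\,q(s,a,D)\rceil\},$$
indexed by all actions $a$ and all colours $D$. A *cell* is a maximal set of states with the same colour and type.

**Algorithm 1: Order the splits**

1. Split the nontrivial classes into their cells, detaching one cell at a time.
2. Let $b=\lceil r^2\rceil$. Split each cell $E$ into $\lceil|E|/b\rceil$ *pieces* of at most $b$ states, detaching one piece at a time.
3. Detach single states from the pieces until all blocks are singletons.

**Theorem 1.** For every $(n,m,\ell)$-system, Algorithm 1 computes in polynomial time a complete split sequence in which every partition has overshoot at most $24R$.

*Proof.* The running time is clear. Let $\theta$ be the number of types. We first show that $k\theta\le r$.

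If $k=1$, all entries $f_s(a,D)$ equal one, so $\theta\le1$. In general, for a fixed action and target class, the entries are $k$ positive integers with sum at most $2k$. There are $\binom{2k}{k}\le4^k$ such lists. For $k\ge2$ this gives $\theta\le4^{km\ell}\le n^{1/6}$. In that case also $k^8\le e^{9k}\le n$, and so $k\theta\le r$.

*Stage 1.* Each class has at most $k\theta\le r$ blocks. By (2), all row sums are at most $r$.

*Stage 2.* A colour has at most $2r^3$ states, so it contains at most $2r+\theta\le3r$ pieces. Let $B$ lie in a cell of type $f$, and let $Y$ be a nontrivial class. Let $\mathcal C$ consist of at most $3r$ subsets of each colour of $Y$. Then
$$\sum_{C\in\mathcal C}q(B,a,C)\le3r\sum_{D\text{ colour of }Y}\frac{f(a,D)}k\le6r. \tag{3}$$
Row sums from or into a trivial class are at most one. So all row sums in this stage are at most $6r$.

*Stage 3.* Put $v(B)=1$ for singletons and $v(B)=r$ for all other blocks. We claim that, for every block $B$, action $a$ and class $Y$,
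$$\sum_{C\in\Pi,\ C\subseteq Y}q(B,a,C)\,v(C)\le8r\,v(B).$$
If $B$ is a singleton, the sum is at most $r$ by (2). Otherwise, the singleton targets contribute at most $|B|\le2r^2$, again by (2). Each piece contains at most one non-singleton block, so the other targets contribute at most $6r\cdot r$ by (3). This proves the claim. Since $v\ge1$ and $v(\{\bar s\})=1$, iterating gives $Q_\Pi(w)\le(8r)^t$.

In all stages the overshoot is thus at most $8r\le24R$. ∎

### C. A system on which no order does better

Fix $0<\delta\le1/16$ and $0<\lambda\le1/4$, and put
$$d=\Big\lceil\frac{2000\ln(n+1)}{\delta^4m\ell}\Big\rceil,\qquad N=\frac nd,\qquad \kappa=\frac{\delta^3}{192},\qquad J=\lceil\log_2n\rceil.$$

The *core* is $K=\{1,\dots,\ell\}\times\{0,\dots,n-1\}$. State $(z,u)$ has observation $z$ and no atomic propositions. For all $z,z'$, all $m$ actions $a$ and all $1\le j\le d$, take a permutation $\pi_{z,a,z',j}$ of $\{0,\dots,n-1\}$. Let $\mu((z,u),a,\cdot)$ be the distribution of $(z',\pi_{z,a,z',j}(u))$ for uniform $z'$ and $j$. Each action preserves the uniform distribution on $K$. Write
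$$\bar\mu(B,C)=\frac1m\sum_a\max_{s\in B}\mu(s,a,C),\qquad g(x,y)=\max\{1,\min\{x,N/y\}\}.$$

A *family* is a collection of disjoint nonempty subsets of $K$, each lying in one class. Its *density* is the fraction of $K$ that it covers.

**Lemma 2.** The permutations can be chosen so that the following holds for all $x,y\ge1$. Let $\mathcal B$ and $\mathcal C$ be families of density at least $\delta$. Suppose that the members of $\mathcal B$ have at least $x$ states and those of $\mathcal C$ have at most $y$ states. Then some $B\in\mathcal B$ satisfies
$$\sum_{C\in\mathcal C}\bar\mu(B,C)\ge\kappa\,g(x,y).$$

The proof is in the appendix. Fix such permutations.

The system $\mathcal H$ consists of $\bar s$, the core, a safe sink, and $2J$ states $f_{i,0},f_{i,1}$ ($1\le i\le J$) labelled *fail*. The sink and the failure states are absorbing, and each has its own observation. The initial state moves uniformly into $K$. From $(z,u)$ under action $a$, the system

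- follows $\mu$ with probability $1/2$;
- enters $f_{i,u_i}$ with probability $\lambda/J$ for each $i$, where $u_i$ is the $i$th binary digit of $u$;
- enters the sink with probability $1/2-\lambda$.

This is an $(n,m,\ell)$-system. Write $\psi_h=\mathit{true}\ \mathcal U^{\le h}\mathit{fail}$ and $\mathrm{val}_h=\mathrm{val}_{\psi_h}$. Under every adversary, the probability of $\psi_h$ is
$$p_h=\lambda\sum_{t=1}^{h-1}2^{1-t}<2\lambda.$$

**Lemma 3.** Let $h\ge2$. Then $\mathrm{val}_h(\Pi_0)=2p_h$, and every partition satisfies
$$\mathrm{val}_h(\Pi)\ge p_h\Big(1+\sum_{B\in\Pi,\ B\subseteq K}\frac{|B|}{|K|}\,\frac{\log_2|B|}J\Big). \tag{4}$$
Moreover, let $\mathcal B_1,\dots,\mathcal B_{h-1}$ be families of blocks of $\Pi$, each of density at least $2\delta$, where the blocks of $\mathcal B_i$ have sizes in $[x_i,y_i]$ with $x_i\geq 1$. Then
$$\mathrm{val}_h(\Pi)\ge\lambda\delta\prod_{i=1}^{h-2}\frac\kappa2\,g(x_i,y_{i+1}). \tag{5}$$

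*Proof.* If exactly $j$ binary digits are non-constant on a core block $B$, its total weight into the failure states is $\lambda(1+j/J)$. Here $j\ge\log_2|B|$. A whole class has $j=J$, and in $\Pi_0$ its total weight into the core is $1/2$. This gives $\mathrm{val}_h(\Pi_0)=2p_h$.

Under a fixed action, the concrete system is in $B$ at time $t\ge1$ with probability $2^{1-t}|B|/|K|$. The abstract weight is at least this large, which gives (4).

For (5), put $\mathcal B'_{h-1}=\mathcal B_{h-1}$. Going backwards, let $\mathcal B'_i$ consist of those $B\in\mathcal B_i$ with
$$\sum_{C\in\mathcal B'_{i+1}}\bar\mu(B,C)\ge\kappa\,g(x_i,y_{i+1}).$$
If $\mathcal B'_{i+1}$ has density at least $\delta$, Lemma 2 shows that $\mathcal B_i\setminus\mathcal B'_i$ has density less than $\delta$. By induction, every $\mathcal B'_i$ has density at least $\delta$.

Choose the actions independently and uniformly. The paths that visit $B_1,\dots,B_{h-1}$ and then fail have expected total weight at least
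$$\lambda\,\frac{|B_1|}{|K|}\prod_{i=1}^{h-2}\tfrac12\bar\mu(B_i,B_{i+1}).$$
Summing over $B_i\in\mathcal B'_i$, last index first, gives at least the right side of (5). Some fixed action sequence achieves at least the expectation, and such a sequence is an adversary. ∎

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $m,\ell\ge1$, and construct $\mathcal H$ with $\delta=1/16$. Consider any sequence of partitions that starts at $\Pi_0$ and, in each round, cuts every block into at most $n^{1/4}$ parts. Suppose that its last partition proves $P_{\le5p_h/4}[\psi_h]$ for some $h\ge2$. Then it contains a partition $\Pi$ such that
$$\mathrm{val}_h(\Pi)\ge\tfrac1{64}(cR)^{h-2}\,\mathrm{val}_h(\Pi_0)\qquad\text{for all }h\ge2.$$
Consequently, the supremum of $\beta$ over $(n,m,\ell)$-systems lies between $cR$ and $24R$.

*Proof.* Put $\rho=N^{1/3}$. Since $d=O(\max\{1,\ln n/(m\ell)\})$, we have $\kappa\rho/2\ge cR$ for an absolute constant $c>0$. Also $R^3\ge n/\ln n$. For $n\ge n_0$ it follows that
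$$\rho\ge2n^{1/4},\qquad\log_2(\rho^2)\ge0.6J.$$

Call a core block *small* if it has at most $\rho$ states, *large* if it has at least $\rho^2$ states, and *medium* otherwise. All core blocks of $\Pi_0$ are large. As long as the large blocks have density at least $1/2$, inequality (4) gives a value of at least $1.3p_h$, and the specification is not proved. Hence there is a first partition $\Pi$ whose large blocks have density below $1/2$.

Each large block of the preceding partition was cut into at most $\rho/2$ parts. Its small parts therefore cover at most $\rho^2/2$ states, which is at most half of it. So the medium and large blocks of $\Pi$ together have density at least $1/4$. There are two cases.

- *The medium blocks have density at least $1/8$.* Use them for every $\mathcal B_i$ in (5). Each step has $g(\rho,\rho^2)=\rho$.
- *The medium blocks have density below $1/8$.* Then the large blocks have density at least $1/8$ and the small blocks at least $3/8$. Use these two families alternately, starting with the large blocks. A step from large to small has $g(\rho^2,\rho)=\rho^2$, and the other steps have $g\ge1$.

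In both cases (5) gives
$$\mathrm{val}_h(\Pi)\ge\frac\lambda{16}(cR)^{h-2}. \tag{6}$$
Since $\mathrm{val}_h(\Pi_0)<4\lambda$, the stated inequality follows.

A complete split sequence satisfies the hypotheses. Letting $h\to\infty$ gives $\beta(\mathcal H)\ge cR$. Theorem 1 gives the upper bound. ∎

**Remark.** The loss is visible within the range of probabilities. For $h\ge3$ and large $n$, take $\lambda=16(cR)^{2-h}$. The initial bound is then below $64(cR)^{2-h}$. By (6), it can be improved by a factor $8/5$ only by passing through a bound of at least one.

## IV. Refinement with a clock

The lower bound relies on one partition serving as both source and target of a transition. A clock separates these roles.

### A. Clocked systems

**Definition 4.** For $\tau\ge1$, the system $\mathcal M^{(\tau)}$ has the initial state $\bar s$ and the states $(s,i)$, where $s\ne\bar s$ and the *phase* $i$ lies in $\{1,\dots,\tau\}$. The first component moves as in $\mathcal M$ and keeps its labels. The first transition enters phase 1, and each later transition advances the phase cyclically. The phase is added to the observation.

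An adversary already knows the time. So the clock changes neither the concrete values nor the values of the initial abstraction. It multiplies the number of states by at most $\tau$ and allows a different partition in each phase.

Let $\beta_\tau(n)$ be the supremum of $\beta(\mathcal M^{(\tau)})$ over all systems $\mathcal M$ whose classes have at most $n$ states.

### B. The barrier for each period

**Theorem 3.**

(a) Every $\mathcal M^{(\tau)}$ has a complete split sequence along which $\mathrm{val}_\psi$ is non-increasing for every $\psi$ of horizon at most $\tau$.

(b) Put $e_1=1/3$, $e_2=1/4$, and $e_\tau=1/\tau$ for $\tau\ge3$. There are absolute constants $c'>0$ and $n_1$ such that, for all $\tau\ge1$ and $n\ge n_1$,
$$\frac{c'\,n^{e_\tau}}{\ln^5n}\le\beta_\tau(n)\le24\,n^{e_\tau}.$$

*Proof.* *Part (a).* Split phase 1 completely, then phase 2, and so on. Within $\tau$ steps, the phase being split is visited at most once, and it is entered from a singleton $\{s\}$. Splitting $B$ into $B'$ and $B''$ replaces a factor $T(s,a,B)W(B,a',C)$ of a path weight by
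$$T(s,a,B')W(B',a',C)+T(s,a,B'')W(B'',a',C),$$
which is no larger. Paths that end in $B$ keep their total weight. Now apply (1).

*Upper bounds in (b).* The case $\tau=1$ follows from Theorem 1.

For $\tau\ge3$, use the order from (a). Every step except the one from phase $\tau$ to phase 1 either starts at a singleton or enters an unsplit class. By (2), its row sums are at most one. The exceptional step has row sums at most $n$ and occurs at most $t/\tau$ times in a trace of length $t$. The overshoot is thus at most $n^{1/\tau}$.

For $\tau=2$, let $b=\lceil\sqrt n\rceil$. We use three stages and apply (2) in each.

1. Cut each class of phase 1 into at most $b$ blocks of at most $b$ states. Row sums into phase 2 are at most one, and row sums into phase 1 are at most $b$.
2. Detach single states from the classes of phase 2 until that phase is fully split. Two consecutive steps from a block of phase 1 have total relative weight at most $b\cdot1$ through singletons, and at most $1\cdot b$ through the remaining block.
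3. Finish splitting phase 1. Row sums out of phase 1 are at most $b$, and row sums out of phase 2 are at most one.

The step from $\bar s$ contributes a factor of at most one. Each following pair of steps, or a final single step, contributes at most $2b$. Hence $Q_\Pi(w)\le(2b)^{t/2}$, and the overshoot is at most $2n^{1/4}$.

*Lower bounds in (b).* The case $\tau=1$ follows from Theorem 2. For $\tau\ge2$, construct $\mathcal H$ with $m=\ell=1$ and $\delta=1/(16J)$. Then $\kappa=\Omega(\ln^{-3}n)$ and $N=\Omega(n/\ln^5n)$.

Block sizes fall into at most $J+1$ ranges $[x,2x)$, where $x$ is a power of two. For each partition of $K$, fix such an $x$ whose blocks have density at least $1/(J+1)\ge2\delta$. A partition $\Pi$ of $\mathcal H^{(\tau)}$ then determines numbers $x_1,\dots,x_\tau$, indexed cyclically. A split changes at most one of them.

The proof of (5) applies unchanged when $\mathcal B_i$ is taken from the phase visited at time $i$. Using $g(x,2y)\ge g(x,y)/2$ and letting $h\to\infty$, we obtain
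$$\omega(\Pi)\ge\frac\kappa4\,\Gamma^{1/\tau},\qquad\text{where }\Gamma=\prod_{i=1}^\tau g(x_i,x_{i+1}).$$

Call step $i$ *dense* if $x_ix_{i+1}\ge N$, and *sparse* otherwise. The factor of a dense step in $\Gamma$ is at least $N/x_{i+1}$, and that of a sparse step is at least $x_i$. All factors are at least one. For large $n$, all steps are dense at the start of a complete sequence and all are sparse at its end. Consider the first split that creates a sparse step.

If $\tau\ge3$, this split affects at most two steps, so some step is still dense. Hence some dense step $i$ is followed by a sparse step, and
$$\Gamma\ge(N/x_{i+1})\,x_{i+1}=N.$$

If $\tau=2$, both steps become sparse together. Let $x$ be the number that the split leaves unchanged. Then $\Gamma\ge N/x$ before the split and $\Gamma\ge x$ after it. One of the two partitions has $\Gamma\ge\sqrt N$.

In each case some partition has overshoot at least $(\kappa/4)N^{e_\tau}$. Since $e_\tau\le1/3$, this is $\Omega(n^{e_\tau}/\ln^5n)$. ∎

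## V. Example

One might expect the barrier to disappear if abstract weights are required to sum to one. The following example shows that it does not. Here refinement lets the abstraction reveal hidden information to the adversary.

The *interval abstraction* [6], [7] assigns to $(B,a,C)$ the interval
$$\Big[\min_{s\in B}T(s,a,C),\ \max_{s\in B}T(s,a,C)\Big].$$
A *resolution* chooses for each $(B,a)$ a probability distribution within these intervals, and so defines a POMDP on $\Pi$. Let $\mathrm{ival}_h(\Pi)$ be the largest probability of $\psi_h$ over all resolutions and adversaries.

Fix $k\ge3$. The states are $\bar s$, an absorbing failure state, an absorbing sink, and the triples $(i,z,u)\in\mathbb Z_k\times\{0,1\}^2$. A triple has observation $z$, and its atomic propositions record the residue $i$. Its class $X_{i,z}$ therefore has two states. The initial state moves to a uniform triple. There are two actions.

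- *Wait* moves $(i,z,u)$ to $(i+1,z',u)$, where $z'$ is a fair coin.
- *Fire* leads to failure if $i=0$ and $u=1$, and to the sink otherwise.

**Theorem 4.** Let $t=\lceil24k^2\ln k\rceil$ and $h\ge(t+1)k+1$. The maximal probability of $\psi_h$ in this system is $1/(2k)$, and $\mathrm{ival}_h(\Pi_0)=1/k$. Every split sequence that reaches $\mathrm{ival}_h\le2/(3k)$ contains a partition with $\mathrm{ival}_h\ge1-2/k$.

*Proof.* The observations before firing are independent of $(i,u)$, so the concrete value is $1/(2k)$. In $\Pi_0$, all intervals for *wait* are single points, so $i$ is still uniform at the time of firing. A class $X_{0,z}$ can be resolved to fail surely. Hence $\mathrm{ival}_h(\Pi_0)=1/k$.

While one class of residue 0 is unsplit, firing at time 1 gives at least $1/(2k)+1/(4k)>2/(3k)$. So the sequence has a first partition in which both classes of some residue $j$ are split. In it, residue $j-1$ still has an unsplit class $B^*$.

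Under *wait*, the intervals from $B^*$ to the four states of residue $j$ all equal $[0,1/2]$. Resolve them as follows.

| target | $(j,1,1)$ | $(j,0,1)$ | $(j,1,0)$ | $(j,0,0)$ |
|---|---|---|---|---|
| probability | $1/2$ | $1/2-1/k$ | $1/k$ | $0$ |

For every other pair of an unsplit class and an action, use the transition probabilities of its state with $u=1$. We regard unsplit classes as having $u=1$.

The adversary waits and records the observations at times $2,\dots,tk+1$. Condition on the starting residue. At any one residue the $t$ recorded bits are independent. Their mean is $1/2+1/(2k)$ at residue $j$ and $1/2$ elsewhere.

The adversary groups the times modulo $k$ and takes the group with the largest average to be residue $j$. By Hoeffding's inequality, an average of $t$ independent bits deviates from its mean by at least $x$ in a given direction with probability at most $e^{-2tx^2}$. With $x=1/(4k)$, the guess is wrong with probability at most $ke^{-t/(8k^2)}\le k^{-2}$. The adversary fires at the time among $tk+1,\dots,tk+k$ that has residue 0 according to its guess.

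It remains to bound the probability that $u=0$ at the correct firing time, in the process that always waits. The block $B^*$ is visited before that time except with probability at most $2^{-t}$. The visits are determined by fair coins that are independent of the draws from the table. The last visit therefore sets $u=1$ with probability $1-1/k$, and all other waiting transitions preserve $u=1$.

The system thus fails with probability at least $1-k^{-2}-2^{-t}-1/k\ge1-2/k$. ∎

## VI. Conclusion and Future Work

For weighted quotients of POMDPs and bounded-until specifications, we determined the worst-case cost of refinement up to a constant factor per step. On the hard instances, no choice of counterexamples or splitting rule avoids this cost. A clock as long as the horizon removes it, and we found the exponent for every fixed period. Interval abstractions have a barrier as well, because refinement can leak the hidden state.

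Three questions remain open. Our hard systems have logarithmically many successors per state when $m$ and $\ell$ are fixed, and we do not know the exponent for a constant number of successors. The bounds for clocked systems leave logarithmic gaps. For interval abstractions we have an example but no sharp rate.

## Appendix: Proof of Lemma 2

Choose the permutations independently and uniformly, and put $\eta=\delta/12$. A *test* is a pair $(\mathcal G,\mathcal C)$ of families such that:

1. all members of $\mathcal G$, called *groups*, have the same size $b$;
2. $\mathcal G$ has density at least $\eta\delta$ and covers at most $2\eta n+1$ states of each class;
3. $\mathcal C$ has density at least $\delta$, and $(b-1)d|C|\le\eta n$ for all $C\in\mathcal C$.

A family is determined by recording, for each state, the least element of its set or the fact that it is uncovered. So there are at most $(n+1)^{2\ell n}$ tests. We show that, with positive probability, every test has a group $G$ with
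$$\sum_{C\in\mathcal C}\bar\mu(G,C)\ge b\delta^2/16. \tag{7}$$

Fix a test. Call a class *rich* if $\mathcal C$ covers at least $\delta n/2$ of its states. The number $\ell'$ of rich classes is at least $\delta\ell/2$.

Process the groups one at a time, and the states of each group one at a time. At state $(z,u)$, reveal one by one the values $u'=\pi_{z,a,z',j}(u)$ for all $a$, all $j$ and all rich $z'$. Call a value *fresh* if $(z',u')$ lies in a member of $\mathcal C$ that no earlier state of the same group reaches under $a$.

Given the past, each value is uniform among the unused values of its permutation. At most $2\eta n$ values have been used. Earlier states of the group reach at most $(b-1)d$ members of $\mathcal C$ in class $z'$ under $a$, and these cover at most $\eta n$ states. So the value is fresh with conditional probability at least $\delta/2-3\eta=\delta/4$.

The number of revealed values is
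$$E=|\mathcal G|\,b\,m\,\ell'd\ge\frac{\delta^3}{24}\,\ell n\cdot m\ell d.$$
The number of fresh values stochastically dominates a binomial variable with parameters $E$ and $\delta/4$. By Chernoff's bound, a binomial variable with mean $\nu$ is below $\nu/2$ with probability at most $e^{-\nu/8}$. So fewer than $E\delta/8$ values are fresh with probability at most
$$e^{-E\delta/32}\le\exp\Big(-\tfrac{2000}{768}\,\ell n\ln(n+1)\Big)<(n+1)^{-2\ell n}.$$

By the union bound, we can fix the permutations so that every test has at least $E\delta/8$ fresh values. Some group $G$ of the test then has at least $bm\ell'd\delta/8$ of them. For fixed $a$ and $C$, all fresh values from $G$ into $C$ belong to a single state, and each adds $1/(\ell d)$ to that state's probability of entering $C$. Hence
$$\sum_{C\in\mathcal C}\bar\mu(G,C)\ge\frac{b\ell'\delta}{8\ell}\ge\frac{b\delta^2}{16},$$
which is (7).

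Now let $\mathcal B,\mathcal C,x,y$ be as in the lemma, and put $b=\lceil\min\{x,\eta N/y\}\rceil$. Then $b\ge\eta\,g(x,y)$ and $(b-1)dy\le\eta n$. Every member of $\mathcal B$ has at least $b$ states, so it contains disjoint groups of size $b$ that cover at least half of it.

In each class, select such groups one at a time until they cover at least an $\eta$ fraction of the states that $\mathcal B$ covers there. They then cover at most $\eta n+b\le2\eta n+1$ states of the class. Together with $\mathcal C$, the selected groups form a test. Let $B\in\mathcal B$ contain a group satisfying (7). Then
$$\sum_{C\in\mathcal C}\bar\mu(B,C)\ge\frac{\eta\delta^2}{16}\,g(x,y)=\kappa\,g(x,y).\qquad∎$$

## References

[1] X. Zhang, B. Wu, and H. Lin, "Counterexample-guided abstraction refinement for POMDPs," arXiv:1701.06209, 2017.

[2] E. Clarke, O. Grumberg, S. Jha, Y. Lu, and H. Veith, "Counterexample-guided abstraction refinement," in *CAV*, 2000.

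[3] H. Hermanns, B. Wachter, and L. Zhang, "Probabilistic CEGAR," in *CAV*, 2008.

[4] R. Chadha and M. Viswanathan, "A counterexample-guided abstraction-refinement framework for Markov decision processes," *ACM Trans. Comput. Logic*, vol. 12, 2010.

[5] F. He, X. Gao, M. Wang, B.-Y. Wang, and L. Zhang, "Learning weighted assumptions for compositional verification of Markov decision processes," *ACM Trans. Softw. Eng. Methodol.*, vol. 25, 2016.

[6] R. Givan, S. Leach, and T. Dean, "Bounded-parameter Markov decision processes," *Artificial Intelligence*, vol. 122, 2000.

[7] H. Fecher, M. Leucker, and V. Wolf, "Don't know in probabilistic systems," in *SPIN*, 2006.

[8] K. Waugh, D. Schnizlein, M. Bowling, and D. Szafron, "Abstraction pathologies in extensive games," in *AAMAS*, 2009.

[9] M. Tagorti, B. Scherrer, O. Buffet, and J. Hoffmann, "Abstraction pathologies in Markov decision processes," in *ICAPS Workshop on Heuristics and Search for Domain-Independent Planning*, 2013.

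[10] I. Gracia and M. Lahijanian, "On the optimality of uncertain MDP abstractions," arXiv:2604.13377, 2026.

[11] É. Bonnet, E. J. Kim, S. Thomassé, and R. Watrigant, "Twin-width I: Tractable FO model checking," *J. ACM*, vol. 69, 2022.

[12] J. Ahn, K. Hendrey, D. Kim, and S. Oum, "Bounds for the twin-width of graphs," *SIAM J. Discrete Math.*, vol. 36, 2022.

[13] K. Hendrey, S. Norin, R. Steiner, and J. Turcotte, "Twin-width of sparse random graphs," arXiv:2312.03688, 2023.
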